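# Flag Jumps: An Exact Polyhedral Characterization of Smooth Spline KANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polyhedral approaches to compressing Kolmogorov-Arnold Networks (KANs) treat a network as a function that is polynomial on each cell of a polyhedral partition. This paper determines which such functions smooth KANs can compute. Let the edges be $C^r$ splines of degree $k=r+1\ge2$. To each flag of $j$ affine subspaces we attach a **flag jump**, an alternating sum of $2^j$ polynomial pieces. We prove that a polyhedral spline in any number $n$ of variables is computed by a regular KAN if and only if every such jump vanishes to order $jr+1$ on the smallest member of its flag. Here regular means that no knot is a critical value of the node that feeds it. For $n\le3$ the same criterion holds for arbitrary KANs, and for $n\ge4$ regularity cannot be dropped. As consequences, every $C^{nr}$ polyhedral spline is a KAN, the least degree of a nonzero compactly supported polyhedral spline computed by a regular KAN is exactly $nr+1$, and the representable box splines are described by matroid base packing. The proof rests on a vanishing theorem for a weighted Orlik–Solomon complex.

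## 1 Introduction

Kolmogorov-Arnold Networks [2] place a univariate spline on every edge, so they compute piecewise polynomial functions. Zhang's PolyKAN framework [1] proposes to exploit this by describing a KAN through its polyhedral regions and compressing it by merging them. For ReLU networks such reasoning has a firm basis, because they compute exactly the continuous piecewise linear functions [4]. One can edit the regions of a ReLU network and know that any continuous result is again a network.

To our knowledge, no such description was available for the smooth splines that KANs normally use. The description by axis-aligned boxes in [1] is valid only for one layer: the two-layer KANs $(x_1+x_2)_+^k$ and $(1-x_1^2-x_2^2)_+^k$ have an oblique and a curved boundary. It is therefore necessary to ask which piecewise polynomials on a general polyhedral partition are KANs. The natural guess, that KANs with $C^r$ edges give all $C^r$ splines, turns out to be false.

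This paper makes three contributions. First, we find a hierarchy of constraints, one for each codimension, that survives any number of layers: the $j$-fold jump along a flag must vanish to order $jr+1$. Second, we prove that there are no other constraints. In every dimension and degree, a spline that satisfies them is computed exactly by a KAN whose knots are all crossed transversally along hyperplanes (Theorem 5). This characterizes the polyhedral splines computed by regular KANs in all dimensions, and by arbitrary KANs with at most three inputs. Third, we derive sharp smoothness and degree thresholds and decide the question for all box splines.

On a given partition the criterion is a finite system of linear equations. It thus reduces a question about all architectures and all parameter values to linear algebra. Our results concern exact representability, and we do not minimize the number of knots.

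## 2 Background and Related Work

### 2.1 Kolmogorov-Arnold Networks and Smooth Splines

Fix $k\ge2$, and put $r=k-1$ and $\sigma(t)=t_+^k$, where $t_+=\max(t,0)$. A KAN is a composition of layers

$$x'_b=\sum_a\psi_{b,a}(x_a),$$

in which each edge function has the form $\psi(t)=p(t)+\sum_\tau c_\tau\,\sigma(t-\tau)$, with $\deg p\le k$ and finitely many knots $\tau$. These are the $C^r$ splines of degree $k$, and $k=3$ is the usual choice. As in [1], edges contain no other term. Width and depth are unrestricted. Inputs range over a nonempty bounded open convex set $\Omega\subset\mathbb R^n$, and every node computes a $C^r$ function of the input.

**Definition 1 (Regular and Flat KANs).** If an edge leaving a node $g$ has a knot $\tau$, its **knot set** is $\{x\in\Omega:g(x)=\tau\}$. A KAN is **regular** if $\nabla g\ne0$ on every knot set. It is **flat** if it is regular and every knot set is the intersection of $\Omega$ with a hyperplane.

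KANs of degree $k$ compute the same functions as networks with activation $\sigma$ (see [3]), so our results also apply to $\mathrm{ReLU}^k$ networks.

### 2.2 Exact Representation by Neural Networks

The piecewise linear case is settled for ReLU networks in [4] and for KANs in [5]. He and Xu [6] represent Lagrange finite elements by combining ReLU with $\mathrm{ReLU}^2$, and recent work represents piecewise polynomials at small constant depth [7, 8].

The closest result to ours is due to Lai and Lim [9]: every continuous piecewise polynomial on a hyperplane partition is a finite max–min of polynomials. This is the polyhedral case of the Pierce–Birkhoff conjecture, which is false for general semialgebraic partitions [10]. Our criterion is its smooth counterpart, and at $r=0$ it reduces to continuity.

All these constructions use nondifferentiable operations. With $\sigma$ alone one can represent polynomials [11] and tensor-product splines, but we know of no earlier necessary and sufficient condition for $n\ge2$.

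### 2.3 Hyperplane Arrangements and Koszul Homology

Flag jumps are the flag cochains of Varchenko and Gelfand [12], applied to polynomial-valued functions on chambers. We encode them in the Orlik–Solomon algebra [13] through its duality with flags [14]. Section 4.1 reproves what we need from that theory. The complex $K$ of Section 4.2 is the one that computes Veronese syzygies [15]. We use standard facts about representations of the general linear group [16, 17] and about box splines [18, 19], and state them where they are needed.

## 3 Polyhedral Constraints on KANs

### 3.1 Flag Jumps

A **polyhedral function** assigns a polynomial to each chamber cut out of $\Omega$ by a finite set of hyperplanes. We identify functions that agree after adding hyperplanes. A continuous one is a **polyhedral spline**.

A **flag of length $j$** is a chain of affine subspaces $F_1\supset\dots\supset F_j$ with $\operatorname{codim}F_i=i$ and $F_j\cap\Omega\neq\emptyset$. Choose affine functions with $F_i=\{y_1=\dots=y_i=0\}$. A point $x\in F_j\cap\Omega$ is **general** if every hyperplane of the arrangement through $x$ contains $F_j$. Such a hyperplane has an equation $c_1y_1+\dots+c_iy_i=0$ with $c_i\ne0$, and we call $i$ its **level**.

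**Definition 2 (Flag Jump).** For $s\in\{\pm1\}^j$, consider the chamber containing the points near $x$ with $\operatorname{sign}y_i=s_i$ and $|y_1|\ll\dots\ll|y_j|$. On it each form $c_1y_1+\dots+c_iy_i$ as above has the sign of $c_is_i$. Let $f_s$ be the polynomial of $f$ on this chamber. The **jump** of $f$ along the flag at $x$ is

$$J(f)=\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\,f_s .$$

The choice of the $y_i$ affects only the sign of $J(f)$. By convention $F_0=\mathbb R^n$, and the jumps of length $0$ are the pieces of $f$. Write $I(F)$ for the ideal of polynomials vanishing on $F$.

**Definition 3 (Admissibility).** A polyhedral function is **admissible** if every jump of length $j\ge1$ satisfies

$$J(f)\in I(F_j)^{\,jr+1}. \tag{1}$$

Equivalently, all derivatives of $J(f)$ of order at most $jr$ vanish on $F_j$.

Jumps are locally constant in $x$, so admissibility is unaffected by adding hyperplanes. For $j=1$, condition (1) says that $f$ is $C^r$. For $j=2$, it says that the jumps across a hyperplane of the derivatives of order at most $2r$ vary continuously along that hyperplane.

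**Lemma 1 (Structure of Jumps).**

(a) *If a jump is nonzero, every member of its flag is an intersection of hyperplanes of the arrangement.*

(b) *A jump along $F_1\supset\dots\supset F_j$ is a signed sum of jumps along $F_1\supset\dots\supset F_i$, for each $i<j$.*

(c) *If $f$ has no nonzero jump of length $j+1$, its jump along a flag of length $j$ is the same at all general points.*

*Proof.* If no hyperplane through $x$ has level $i$, then $f_s$ does not depend on $s_i$ and the jump is zero. This proves (a).

Summing first over $s_1,\dots,s_{j-1}$ writes a jump as the difference of the jumps at two nearby points of $F_{j-1}$ on opposite sides of $F_j$. Iterating gives (b).

For (c), join two general points by a path in the convex set $F_j\cap\Omega$ that crosses the traces of the hyperplanes one at a time. Each crossing changes the jump by a jump of length $j+1$. ∎

### 3.2 Propagation Through Layers

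The hidden nodes of a KAN may have curved knot sets even when the output is polyhedral. We handle this by following each node along $2^j$ rays.

Fix a flag of length $j$ and a point $x\in F_j\cap\Omega$. Complete $y_1,\dots,y_j$ to affine coordinates centred at $x$, and let $\operatorname{ord}$ denote the order of vanishing at $x$. For a nonzero polynomial $p$, take its homogeneous part of lowest degree, and in it the term $cy^a$ with lexicographically smallest exponent. Put

$$\operatorname{sgn}_s p=\operatorname{sign}(c)\prod_{i\le j}s_i^{a_i}.$$

Given finitely many nonzero polynomials, choose positive numbers $\eta_n,\dots,\eta_1$ in this order, each sufficiently small. Then for all small $t>0$, each polynomial has the sign $\operatorname{sgn}_s$ at

$$\gamma_s(t)=t\,(s_1\eta_1,\dots,s_j\eta_j,\eta_{j+1},\dots,\eta_n).$$

Attach polynomials $g_s$ to each node $g$ by evaluating the network formally. In doing so, replace $\sigma(g-\tau)$ by $(g_s-\tau)^k$ when $\operatorname{sgn}_s(g_s-\tau)=1$, and by $0$ otherwise. For suitable $\eta$ and all small $t$, we have $g=g_s$ in a neighbourhood of $\gamma_s(t)$. In particular, $g$ and $g_s$ have the same value and gradient at $x$. If $g$ is a polyhedral spline and $x$ is general for it, the $g_s$ are the polynomials of Definition 2.

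Expand $g_s=\sum_{I\subseteq\{1,\dots,j\}}s^Ig_I$, where $s^I=\prod_{i\in I}s_i$. Call the family $(g_s)$ **tame** if

$$\operatorname{ord}g_I\ge r|I|+1\qquad\text{for all }I\ne\emptyset .$$

**Lemma 2 (Tameness).** *If the KAN is regular, or if $j\le3$, the family of every node is tame.*

*Proof.* Families independent of $s$ are tame. Sums and products of tame families are tame, because $s^Is^{I'}=s^{I\triangle I'}$. It remains to treat a knot, which we shift to $\tau=0$. Let $(g_s)$ be tame. If $g(x)\ne0$, the family of $\sigma(g)$ is $(g_s^k)$ or $0$. So assume $g(x)=0$, and let $d=\min_s\operatorname{ord}g_s\ge1$.

Suppose first that $d<k$. By tameness all $g_s$ have the same part of degree $d$. Hence $\operatorname{sgn}_sg_s=\pm s^D$ for a fixed sign and a fixed set $D$ with $|D|\le d$. The family of $\sigma(g)$ is therefore $\frac12(1\pm s^D)g_s^k$.

Consider a term $s^D\prod_{a=1}^ks^{I_a}g_{I_a}$ in which $e$ of the sets $I_a$ are nonempty. It involves at most $N=d+\sum_a|I_a|$ sign variables, and its order is at least

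$$r\sum_a|I_a|+e+(k-e)d\;=\;rN+1+(d-1)(1-e).$$

This suffices if $d=1$ or $e\le1$. In a regular KAN we always have $d=1$, so the first assertion is proved.

Now let $j\le3$. Any term of order at least $3r+1$ is then tame. If $2\le d<k$ and $e\ge2$, the term above has order at least $2k+2(k-2)=4r\ge3r+1$. If $d\ge k$, every polynomial in the family of $\sigma(g)$ has order at least $k^2\ge3r+1$. ∎

**Theorem 1 (Necessity).** *A polyhedral spline computed by any KAN satisfies (1) for $j\le3$. If the KAN is regular, the spline is admissible.*

*Proof.* We have $J(f)=2^jf_{\{1,\dots,j\}}$, which has order at least $jr+1$ at $x$ by Lemma 2. The same polynomial is the jump at all nearby points of $F_j$. It therefore vanishes to that order on an open subset of $F_j$, and so on all of $F_j$. ∎

### 3.3 The Role of Regularity

**Theorem 2 (Four Inputs).** *For every $k\ge2$ and $n\ge4$, some KAN computes a polyhedral spline that is not admissible.*

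*Proof.* Assume $0\in\Omega$. For $i=3,4$ put

$$q_i=\sigma(x_i+x_1+x_2)-\sigma(x_i+x_1)-\sigma(x_i+x_2)+\sigma(x_i).$$

Since $\sigma'$ is locally Lipschitz, $|q_i|\le C|x_1x_2|$ on $\Omega$. For small $a,b$ it follows that

$$\sigma(x_1x_2+aq_3+bq_4)=\mathbf 1_{x_1x_2>0}\,(x_1x_2+aq_3+bq_4)^k .$$

The right side is a polynomial in $(a,b)$, so each of its coefficients is a linear combination of finitely many of its values. The coefficient of $ab$ shows that a KAN computes

$$f=\mathbf 1_{x_1x_2>0}\,(x_1x_2)^{k-2}q_3q_4 .$$

Let $Q_i$ be $q_i$ with $t^k$ in place of $\sigma(t)$. The jump of $f$ along the flag with $y_i=x_i$ for $i\le4$ is $2(x_1x_2)^{k-2}Q_3Q_4$. This is a nonzero form of degree $4r$, which violates (1). ∎

## 4 Theory of Flag Symbols

To prove the converse of Theorem 1, we first describe all admissible systems of jumps at a single point. In this section $V$ is a real vector space of dimension $n$, $E=V^*$, and $S=S(E)=\bigoplus_mS_m$ is the ring of polynomials on $V$. For a subspace $U\subseteq E$, we write $(U)$ for the ideal it generates.

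### 4.1 Symbols of Polyhedral Functions

Let $\Phi=(U_1\subset\dots\subset U_n=E)$ be a complete flag of $E$. The level of a form $\ell\ne0$ is the least $i$ with $\ell\in U_i$. Map the exterior algebra on symbols $e_\ell$, $\ell\in E\setminus\{0\}$, to the exterior algebra on $\theta_1,\dots,\theta_n$ by $e_\ell\mapsto\theta_{\operatorname{level}(\ell)}$. This map commutes with the odd derivations $\partial$ defined by $\partial e_\ell=1$ and $\partial\theta_i=1$.

Let $O(E)=\bigoplus_jO_j(E)$ be the quotient by the common kernel of these maps over all $\Phi$. It inherits $\partial$, and $\partial^2=0$. For $\omega\in O_n(E)$, let $\langle\Phi,\omega\rangle$ be the coefficient of $\theta_1\cdots\theta_n$ in its image. These numbers determine $\omega$.

Forms with distinct levels are independent, so products of $e_\ell$ over dependent forms vanish. Every flag of $E$ induces a flag of a subspace $U$, preserving the order of levels, and all flags of $U$ arise in this way. Hence $O(U)\subseteq O(E)$. Moreover,

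$$O_j(E)=\bigoplus_{\dim U=j}O_j(U), \tag{2}$$

because for a flag with $U_j=U$, the coefficient of $\theta_1\cdots\theta_j$ vanishes on all other summands.

Let $n\ge1$ and $\omega\in O_n(E)$, and let $\omega_U$ be the component of $\partial\omega$ in $O_{n-1}(U)$. If $\Phi$ extends a complete flag $\Phi'$ of $U$, then

$$\langle\Phi',\omega_U\rangle=(-1)^{n-1}\langle\Phi,\omega\rangle. \tag{3}$$

In particular, **$\partial$ is injective on $O_n(E)$**. We extend all of this $S$-linearly to $O(E)\otimes S$.

Call a polyhedral function on $V$ **central** if its hyperplanes pass through $0$. Orient $V$. A flag $\Phi$ gives a flag $F_i=U_i^\perp$ ending at $0$. Let $J_\Phi$ be the jump along it, computed with positively oriented $y_1,\dots,y_n$.

**Lemma 3 (Symbol).** *Every central polyhedral function $h$ has a unique **symbol** $[h]\in O_n(E)\otimes S$ such that $\langle\Phi,[h]\rangle=J_\Phi(h)$ for all $\Phi$. Such functions are spanned by products $p\prod_{a=1}^i\mathbf 1_{\ell_a>0}$ with $p\in S$ and independent $\ell_a$. The symbol of this product is $0$ if $i<n$. If $i=n$, it is $\pm p\,e_{\ell_1}\cdots e_{\ell_n}$, where the sign is the orientation of the basis.*

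*Proof.* The indicator of a chamber is a product of functions $\mathbf 1_{\ell>0}$. A relation $\sum c_a\ell_a=0$ with all $c_a\neq0$ gives $\prod\mathbf 1_{c_a\ell_a>0}=0$. Since $\mathbf 1_{-\ell>0}=1-\mathbf 1_{\ell>0}$ on chambers, a dependent product is thus a combination of shorter ones. This proves the spanning claim.

A product of at most $n$ factors has zero jump unless its levels form a permutation $\pi$ of $1,\dots,n$. In that case the jump is $p$ times the product of the signs of the leading coefficients of the $\ell_a$. This product equals $\operatorname{sgn}\pi$ times the orientation of the basis, while $\langle\Phi,e_{\ell_1}\cdots e_{\ell_n}\rangle=\operatorname{sgn}\pi$. ∎

**Definition 4 (Admissible Symbol).** An element $\omega\in O_n(E)\otimes S$ is **admissible** if $\langle\Phi,\omega\rangle\in(U_i)^{ir+1}$ for all $\Phi$ and all $1\le i\le n$.

We will show that admissible symbols come from products of the functions $\ell_+^r$. These functions have one derivative too few to be KANs, a defect that Section 5 removes.

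Put $w_\ell=\ell^re_\ell$, and let $P=P(E)$ be the subalgebra of $O(E)\otimes S$ generated by $S$ and the $w_\ell$. Since $\partial w_\ell=\ell^r$, it is a complex $\cdots\to P_1\to P_0=S$. It is also graded by polynomial degree, which we indicate by a subscript $m$. By (2),

$$P_j(E)=\bigoplus_{\dim U=j}P_j(U)\otimes_{S(U)}S(E). \tag{4}$$

### 4.2 A Comparison Complex

The graded pieces of $P$ are generally infinite-dimensional. We compare $P$ with the Koszul complex $K_j=\Lambda^j(S_r)\otimes S$, whose differential sends a generator in $S_r$ to itself in $S$.

We use three standard facts [17]. Finite-dimensional polynomial representations of $GL(E)$ are direct sums of irreducibles indexed by Young diagrams. Tensoring with $S_m$ adds at most one row (Pieri's rule). An irreducible with at most $i$ rows is spanned by the translates of a highest weight vector, whose weight vanishes beyond the first $i$ coordinates.

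**Lemma 4 (Constituents with Many Rows).** *If $m>(j+1)r$, every irreducible subrepresentation of $(K_j)_m$ with more than $j$ rows consists of boundaries.*

*Proof.* Write $m=(j+1)r+b$ with $b\ge1$. The space $(K_j)_m$ is a quotient of the space of polynomials in vectors $x_1,\dots,x_j,y\in V$ of multidegree $(r,\dots,r,r+b)$. Among polynomials in $j+1$ vectors, the constituents with more than $j$ rows span the ideal generated by the $(j+1)\times(j+1)$ minors [16]. So it suffices to treat $\Delta h$, where $\Delta$ is such a minor of $(x_1,\dots,x_j,y)$ and $h$ has degree $r+b-1$ in $y$.

Choose $\tilde h$ of degree $r$ in a new vector $x_0$ and degree $b-1$ in $y$, with $\tilde h|_{x_0=y}=h$. Then $\Delta\tilde h$ represents an element of $(K_{j+1})_m$. Its boundary is the alternating sum of the substitutions $x_a=y$ for $0\le a\le j$. Those with $a\ge1$ annihilate $\Delta$, and the one with $a=0$ gives $\Delta h$. ∎

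Put $\delta=0$ if $r=1$ and $\delta=1$ if $r\ge2$.

**Lemma 5 (Comparison Complex).** *There is a $GL(E)$-equivariant graded complex $G\supseteq K$ of free $S$-modules $G_j=K_j\oplus(X_j\otimes S)$ with the following properties.*

(a) *$X_0=0$. For $j\ge1$, $X_j$ lies in degrees greater than $jr$, is a finite-dimensional polynomial representation in each degree, and has only constituents with fewer than $j$ rows.*

(b) *$H_j(G)_m=0$ for $m\ge(j+1)r+\delta$.*

*Proof.* If $r=1$, then $K$ resolves $\mathbb R$, and we take $G=K$.

Let $r\ge2$, and suppose $G_0,\dots,G_j$ are constructed. Consider the cycles in $G_j$ of degree greater than $(j+1)r$. Let $X_{j+1}$ be a copy of the sum of their constituents with at most $j$ rows, and let $\partial$ be the inclusion on it. The other constituents of these cycles lie in $K_j$, because $X_j\otimes S$ has at most $j$ rows. They are boundaries by Lemma 4. ∎

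### 4.3 The Vanishing Theorem

**Theorem 3 (Vanishing).** *For every $E$ and every $i\ge0$, we have $H_i(P(E))_m=0$ whenever $m\ge(i+1)r+\delta$.*

*Proof.* We use induction on $i$, for all $E$ at once. The case $i=0$ holds because the powers $\ell^r$ span $S_r$. Let $i\ge1$. If $\dim E\le i$, then $P_i$ has no nonzero cycles. So assume $\dim E>i$, and fix $m\ge(i+1)r+\delta$.

**Step 1: Syzygies of $P_j$.** For a nonnegatively graded module $M$, not necessarily finitely generated, let

$$\operatorname{reg}M=\sup\{d-c:\operatorname{Tor}_c^S(M,\mathbb R)_d\ne0\}.$$

A module that vanishes above degree $e$ has $\operatorname{reg}\le e$, by the Koszul resolution of $\mathbb R$. An exact sequence $0\to M'\to M\to M''\to0$ gives $\operatorname{reg}M'\le\max(\operatorname{reg}M,\operatorname{reg}M''+1)$.

We claim that $\operatorname{reg}P_j\le jr+\delta$ for all $j\le i$ and all spaces of forms. We argue by induction on $j$, the case $j=0$ being clear. By (4) and flatness, it suffices to treat $P(U)$ with $\dim U=j$. Let $Z_l,B_l,H_l$ be its cycles, boundaries and homology. For $l<j$, the induction on $i$ gives $\operatorname{reg}H_l\le(l+1)r+\delta-1$. The sequences

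$$0\to Z_l\to P_l\to B_{l-1}\to0,\qquad 0\to B_l\to Z_l\to H_l\to0$$

then give $\operatorname{reg}Z_l\le lr+\delta+1$ and $\operatorname{reg}B_l\le(l+1)r+\delta$, successively for $l=0,\dots,j-1$. Since $P_j(U)\cong B_{j-1}$, the claim follows.

The module $P_j$ is generated in degree $jr$, and $c+\delta\le cr$ for $c\ge1$. Hence

$$\operatorname{Tor}_c(P_j,\mathbb R)\ \text{ vanishes above degree }(j+c)r\qquad(j\le i,\ c\ge0). \tag{5}$$

**Step 2: Moving a cycle to $G$.** Let $1\le j\le i$. Since $G$ is free, the Künneth spectral sequence filters $H_{i-j}(P_j\otimes_SG)$ by subquotients of the modules $\operatorname{Tor}_c(P_j,H_{i-j-c}(G))$. Filter the second argument by degree, and apply (5) and Lemma 5(b). This shows that these modules vanish above degree

$$(j+c)r+(i-j-c+1)r+\delta-1=(i+1)r+\delta-1 .$$

Thus $H_{i-j}(P_j\otimes_SG)_m=0$.

Let $T$ be the total complex of $P\otimes_SG_{\le i}$, and take a cycle in $(T_i)_m$. Let $j$ be the largest index for which its component in $P_j\otimes G_{i-j}$ is nonzero. This component is a cycle for the differential of $G$. If $j\ge1$, it is therefore the $G$-boundary of an element of $P_j\otimes G_{i-j+1}$. Subtracting the total boundary of that element, with the appropriate sign, lowers $j$.

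Consequently, for every cycle $z\in(P_i)_m$ there is a cycle $z'\in(G_i)_m$ such that

$$z\otimes1\ \text{ and }\ 1\otimes z'\ \text{ are homologous in }T. \tag{6}$$

Let $\Sigma\subseteq(G_i)_m$ be the space of all cycles $z'$ that satisfy (6) for some cycle $z$. The group $GL(E)$ acts on $T$, so $\Sigma$ is a subrepresentation.

**Step 3: Moving it back.** There is a degree-preserving $S$-linear chain map $\alpha:K+G_{\le i}\to P$ that is the identity on $S$. To define it on $K$, choose a basis of $S_r$ consisting of powers $\ell^r$, send each to $w_\ell$, and extend multiplicatively. Then treat $X_1,\dots,X_i$ in turn. For a homogeneous basis vector $\xi\in X_j$, the element $\alpha(\partial\xi)$ is a cycle in $P_{j-1}$ of degree greater than $jr$. It is a boundary by the induction on $i$, and we let $\alpha(\xi)$ be a preimage.

For any such $\alpha$, the formula $p\otimes g\mapsto p\,\alpha(g)$ defines a chain map $T\to P$. So (6) implies that $z$ is homologous to $\alpha(z')$. We obtain a surjective linear map

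$$\rho:\Sigma\to H_i(P)_m,\qquad z'\mapsto\text{the class of }\alpha(z'),$$

and **$\rho$ does not depend on the choice of $\alpha$**.

**Step 4: The map $\rho$ is zero.** If $r=1$, every $z'$ is a boundary in $G=K$, and we are done. Let $r\ge2$, and consider an irreducible summand of $\Sigma$. If it has more than $i$ rows, it lies in $K_i$ and consists of boundaries in $K$ by Lemma 4. Then $\rho$ vanishes on it.

Otherwise it is spanned by translates $z'$ of a highest weight vector. Each such $z'$ is fixed by some $t\in GL(E)$ that is the identity on an $i$-dimensional subspace $U$ and multiplication by $2$ on a complement. On polynomial representations the eigenvalues of $t$ are $2^a$ with $a\ge0$. Hence the fixed subcomplex of $G$ is

$$G_j^t=\big(\Lambda^jS_r(U)\oplus X_j^t\big)\otimes S(U).$$

In Step 3, choose the basis of $S_r$ to contain a basis of $S_r(U)$, and the basis of $X_j$ to contain a basis of $X_j^t$. For $\xi\in X_j^t$, choose the preimage in $P(U)$, using the induction hypothesis for $U$. This $\alpha$ maps $G_j^t$ into $P_j(U)$ for $j\le i$. Thus $\alpha(z')$ is a cycle in $P_i(U)$. Since $\dim U=i$, the map $\partial$ is injective there, so $\alpha(z')=0$.

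Hence $\rho=0$, and $H_i(P)_m=0$. ∎

**Lemma 6 (Generation).** *For $n\ge1$, every admissible $\omega\in O_n(E)\otimes S$ lies in $P_n(E)$ and has only components of degree greater than $nr$.*

*Proof.* Homogeneous components of $\omega$ are admissible, so assume $\omega\neq0$ is homogeneous of degree $m$. The condition for $i=n$ gives $m>nr$. For $n=1$ this proves the lemma.

For $n\ge2$, expand each component $\omega_U$ of $\partial\omega$ in the monomials of a complement of $U$. By (3), the coefficients are admissible elements of $O_{n-1}(U)\otimes S(U)$. By induction, $\partial\omega\in P_{n-1}(E)$. It is a cycle, so Theorem 3 gives $\partial\omega=\partial\omega'$ with $\omega'\in P_n(E)$. Injectivity of $\partial$ gives $\omega=\omega'$. ∎

## 5 Exact Realization of Polyhedral Splines

### 5.1 Gating by a Hyperplane

Write $u_\ell=\ell_+^r$. Let $\mathcal A_0(V)$ be the polynomials on $V$. Let $\mathcal A_{L+1}(V)$ be the algebra generated by $\mathcal A_L(V)$ and all functions

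$$u_\ell\,q,\qquad \ell\in E\setminus\{0\},\quad q\in\mathcal A_L(V),\quad q=0\text{ on }\{\ell=0\}.$$

These are central polyhedral splines, and each class $\mathcal A_L$ is preserved by pullback under linear maps. For $k=2$, an example in $\mathcal A_2$ is $x_+\big(y_+^2-(y-x)_+^2\big)$, a $C^1$ cubic supported on a quadrant.

The next proof perturbs a linear form without changing its sign. A similar perturbation appears in [9].

**Lemma 7 (Gating).** *Every finite sum of translates of elements of $\mathcal A_L(\mathbb R^n)$ is computed on $\Omega$ by a flat KAN with knots in at most $L$ layers.*

*Proof.* Edges without knots can copy values, form linear combinations, and multiply by means of $4ab=(a+b)^2-(a-b)^2$. So it suffices, by induction on $L$, to obtain $u_\ell q$ from $q$ using one layer with knots.

By induction $q$ is $C^1$. Hence $|\nabla q|\le C$ and $|q|\le C|\ell|$ on a given ball centred at $0$. For small $|t|$, the function $\ell+tq$ has there the same sign and zero set as $\ell$, and a nonzero gradient. Therefore

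$$\sigma(\ell+tq)=\mathbf 1_{\ell>0}\,(\ell+tq)^k,$$

and the knot satisfies the conditions for flatness. The right side is a polynomial in $t$ with linear coefficient $k\,u_\ell q$. This coefficient is a linear combination of the values at $k+1$ small numbers $t$. ∎

### 5.2 Realization at a Single Point

**Theorem 4 (Local Realization).** *For $n=\dim V\ge1$, every admissible $\omega\in O_n(E)\otimes S$ is the symbol of an element of $\mathcal A_n(V)$.*

*Proof.* For $0\le i<n$, let $\mathcal N_i$ be the span of the functions

$$u_{\ell_1}\cdots u_{\ell_i}\,q,\qquad \ell_1,\dots,\ell_i\text{ independent},\quad q\in\mathcal A_{n-i}(V).$$

By Lemma 6, $\omega$ is a sum of terms $p\,w_{\ell_1}\cdots w_{\ell_n}$ in which the $\ell_a$ form a basis and $p(0)=0$. Write $p=\sum_a\ell_ap_a$, and note that $u_{\ell_a}\ell_ap_a\in\mathcal A_1$. By Lemma 3, $\omega$ is the symbol of an element of $\mathcal N_{n-1}$.

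Since $\mathcal N_0=\mathcal A_n$, it remains to prove the following: if $\omega=[h]$ with $h\in\mathcal N_i$ and $i\ge1$, then $\omega=[h']$ for some $h'\in\mathcal N_{i-1}$.

**Step 1: Splitting $h$.** For each $i$-dimensional subspace $W\subset E$, fix a linear projection $\pi_W$ of $V$ onto $W^\perp$. Take a term $u_{\ell_1}\cdots u_{\ell_i}q$ of $h$, and let $W$ be the span of its forms. Let $v_1,\dots,v_i$ be the basis of $\ker\pi_W$ dual to them, and put

$$q_a(x)=q\Big(x-\sum_{b\le a}\ell_b(x)v_b\Big).$$

Then $q_a\in\mathcal A_{n-i}$, $q_0=q$ and $q_i=q\circ\pi_W$. The difference $q_{a-1}-q_a$ vanishes on $\{\ell_a=0\}$, so $u_{\ell_a}(q_{a-1}-q_a)\in\mathcal A_{n-i+1}$. Telescoping gives

$$h=h'+\sum_Wh_W,\qquad h'\in\mathcal N_{i-1},\qquad h_W=\sum_\nu c_\nu\cdot(q^\nu\circ\pi_W).$$

Here each $c_\nu$ is a product of the $u_\ell$ over a basis of $W$, and $q^\nu\in\mathcal A_{n-i}(W^\perp)$. We show that $[h_W]=0$ for each $W$.

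**Step 2: The other terms vanish to high order on $W^\perp$.** Fix $W$. A term of $h'$, or of $h_{\widetilde W}$ with $\widetilde W\ne W$, is a product of factors $u_\ell$ and a function $q\in\mathcal A_n$. Only $c<i$ of its forms $\ell$ lie in $W$.

Consider its jump along a flag of length $i$ ending in $W^\perp$, at a general point. A factor with $\ell\notin W$ does not depend on $s$. A factor with $\ell\in W$ equals $\frac12(1\pm s_a)\ell^r$ for some $a$. The family of $q$ is tame by Lemmas 7 and 2.

Only the coefficients $q_I$ with $|I|\ge i-c\ge1$ contribute to the coefficient of $s_1\cdots s_i$. The jump therefore has order at least $rc+r(i-c)+1=ir+1$ on an open subset of $W^\perp$, and lies in $(W)^{ir+1}$. By Lemma 1(b), the same is true of $J_\Phi$ of this term whenever $U_i=W$. As $\omega$ is admissible, we conclude that

$$J_\Phi(h_W)\in(W)^{ir+1}\qquad\text{whenever }U_i=W. \tag{7}$$

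**Step 3: Comparing degrees.** Let $W'=\pi_W^*E$, so that $E=W\oplus W'$. Regard $c_\nu$ as a function on $\ker\pi_W$. Complete flags $\Phi_1$ of $W$ and $\Phi_2$ of $W'$ concatenate to a flag $\Phi$ with $U_i=W$, and

$$J_\Phi(h_W)=\pm\sum_\nu J_{\Phi_1}(c_\nu)\,J_{\Phi_2}(q^\nu).$$

This polynomial is homogeneous of degree $ir$ in the variables of $W$. By (7) it is zero.

Flags separate symbols, so pairs of flags separate their tensor products. Hence $\sum_\nu[c_\nu]\otimes[q^\nu]=0$. The formula in Lemma 3 shows that $[h_W]=\pm\sum_\nu[c_\nu][q^\nu]$, with a sign that depends only on the orientations. Thus $[h_W]=0$, and $\omega=[h']$. ∎

### 5.3 The Characterization

**Theorem 5 (Polyhedral Characterization of KANs).** *Let $k\ge2$ and $n\ge1$, and let $f$ be a polyhedral spline of any degree on a bounded open convex set $\Omega\subset\mathbb R^n$. The following are equivalent.*

1. *Every jump of $f$ of length $j\geq1$ lies in $I(F_j)^{\,j(k-1)+1}$.*
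2. *$f$ is computed by a flat KAN of degree $k$ with knots in at most $n$ layers.*
3. *$f$ is computed by a regular KAN of degree $k$.*

*If $n\le3$, these conditions hold if and only if $f$ is computed by some KAN of degree $k$. This last equivalence fails for every $n\ge4$.*

*Proof.* Clearly 2 implies 3. By Theorems 1 and 2, it remains only to prove that 1 implies 2. By Lemma 7, it suffices to write an admissible $f$ as a finite sum of translates of elements of $\mathcal A_n(\mathbb R^n)$.

We use induction on the greatest length $j$ of a nonzero jump. If there is none of positive length, $f$ is a polynomial by Lemma 1(c). So let $j\ge1$. By Lemma 1(a), the flags of length $j$ with nonzero jumps end in finitely many subspaces $F$.

For each such $F$, choose a general point $x\in F\cap\Omega$, and affine coordinates $(y,z)\in\mathbb R^j\times\mathbb R^{n-j}$ centred at $x$ with $F=\{y=0\}$. Near $x$ we have a finite sum

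$$f=\sum_\mu z^\mu f_\mu(y),$$

where the $f_\mu$ are central polyhedral functions on $\mathbb R^j$. By Lemma 1(b) and the admissibility of $f$, each symbol $[f_\mu]$ is admissible. Theorem 4 gives $h_\mu\in\mathcal A_j(\mathbb R^j)$ with $[h_\mu]=[f_\mu]$. Put $h_F=\sum_\mu z^\mu h_\mu(y)$, which is a translate of an element of $\mathcal A_n(\mathbb R^n)$.

Along every flag ending in $F$, the functions $h_F$ and $f$ have the same jump at $x$. By Lemma 1(c), they have the same jump at all general points. All hyperplanes of $h_F$ contain $F$, so by Lemma 1(a) it has no other nonzero jumps of length at least $j$. Finally, $h_F$ is admissible by Lemma 7 and Theorem 1.

Thus $f-\sum_Fh_F$ is admissible and has no nonzero jump of length at least $j$. The induction hypothesis applies to it. ∎

A flat KAN is polynomial on each chamber of its knot hyperplanes. So the functions computed by flat KANs are exactly the admissible polyhedral splines.

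The theorem also supplies a test for region merging. Fix a merged polyhedral partition and a degree. By Lemma 1(a), admissibility is a finite system of linear equations in the coefficients of the pieces. Whether these regions can carry the output of a regular KAN within $\epsilon$ of a given network is therefore a convex feasibility problem.

### 5.4 Sharp Thresholds and Box Splines

In the next two statements, "regular" may be omitted when $n\le3$.

**Theorem 6 (Smoothness and Degree Thresholds).**

(a) *Every polyhedral spline of class $C^{nr}$ is computed by a regular KAN. This fails for $C^{nr-1}$.*

(b) *The least degree of a nonzero polyhedral spline that has compact support in $\Omega$ and is computed by a regular KAN is $nr+1$.*

*Proof.* A jump is a sum of differences of pieces that meet along an open part of $F_j$. For a $C^{nr}$ spline these differences lie in $I(F_j)^{nr+1}$, so Theorem 5 applies.

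Now let $f$ be admissible, compactly supported and of degree at most $nr$. By (1), its jumps of length $n$ vanish. Suppose those of length $j+1$ vanish, where $j<n$. By Lemma 1(c), jumps of length $j$ are constant along $F_j\cap\Omega$. This set has an open part outside the support, so they vanish too. Descending to $j=0$ gives $f=0$.

A box spline with $n+d$ directions in general position has compact support, degree $d$ and class $C^{d-1}$ [18]. Rescale and translate it into $\Omega$. The cases $d=nr$ and $d=nr+1$ show that (a) and (b) are sharp. ∎

For example, no cubic KAN of any size computes a nonzero compactly supported $C^2$ piecewise quartic on a planar triangulation. No quadratic KAN computes a nonzero compactly supported Powell–Sabin $C^1$ quadratic spline.

Let $X$ be a finite list of nonzero vectors spanning $\mathbb R^n$. Its box spline $B_X$ is the density of $\sum_{v\in X}t_vv$, where the $t_v$ are independent and uniform on $[0,1]$.

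**Theorem 7 (Box Splines).** *Let $\Omega$ contain the support of $B_X$. Then $B_X$ is computed by a regular KAN of degree $k$ if and only if $X$ contains $k$ disjoint bases after any one of its vectors is deleted.*

*Proof.* By Edmonds' theorem [20], a list contains $k$ disjoint bases exactly when at least $k\operatorname{codim}F$ of its vectors lie outside each subspace $F$. So the stated condition is equivalent to

$$|X\setminus F|\ge k\operatorname{codim}F+1\qquad\text{for all proper subspaces }F. \tag{8}$$

It suffices to check (8) when $F$ is spanned by $X\cap F$. For such an $F$ of codimension $j$, put $d=|X\setminus F|-j$. Then (8) reads $d\ge jr+1$.

We use the following facts [18, 19]. Changing signs in $X$ translates $B_X$. If $X$ lies in an open half-space, let $T_X$ be the truncated power, defined as $B_X$ is but with Lebesgue measure on $t_v\ge0$. Then:

- $B_X$ is a linear combination of translates of $T_X$, and equals $T_X$ near $0$.
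- $T_X$ is homogeneous of degree $|X|-n$, positive inside the cone spanned by $X$, and zero outside.
- $T_X$ is a polynomial combination of indicators of cones spanned by bases in $X$.
- On chambers, $\partial_vT_X=T_{X\setminus v}$ for $v\in X$. The right side is read as $0$ if $X\setminus v$ does not span.

Thus $B_X$ is admissible exactly when $T_X$ is. By Lemma 1(a), a nonzero jump $J$ of $T_X$ has a flag ending in a subspace $F$ spanned by $X\cap F$.

We show by induction on $|X|$ that $J\in I(F)^d$. We may assume $d\ge1$. By induction, $\partial_vJ\in I(F)^{d-1}$ for all $v\in X$, and $\partial_vJ\in I(F)^d$ for $v\in X\cap F$. The second fact makes $J$ constant on $F$. This constant is zero, since $J$ is homogeneous of degree $|X|-n\ge d$. The first fact now gives $J\in I(F)^d$. Hence (8) implies admissibility.

Conversely, suppose $B_X$ is admissible, and fix a proper subspace $F$ spanned by $X\cap F$. Change signs so that both $X$ and the image $\bar X$ of $X\setminus F$ in $\mathbb R^n/F$ lie in open half-spaces. Choose a basis $A\subseteq X\cap F$ of $F$, and let $X'=A\cup(X\setminus F)$. Differentiation along $F$ preserves powers of $I(F)$. So the jumps of $T_{X'}$ along flags ending in $F$ lie in $I(F)^{jr+1}$.

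Near a general point of $F$ inside the cone spanned by $A$, the function $T_{X'}$ is a positive multiple of the pullback of $T_{\bar X}$. Take the flag given by a complete chain of faces of the cone spanned by $\bar X$. Exactly one of its $2^j$ chambers lies in that cone. The jump is therefore a nonzero form of degree $d$ in the variables transverse to $F$, and $d\ge jr+1$. ∎

## 6 Conclusion and Future Work

Flag jumps determine exactly which polyhedral splines are computed by smooth KANs. The criterion covers all KANs with at most three inputs, and all regular KANs in every dimension. It shows that the smoothness of the edges imposes a condition in each codimension, and that these conditions are the only obstructions.

Two questions remain open. Theorem 2 shows that knots placed at critical values give additional splines when $n\ge4$, and we have not characterized that larger class. Our construction also gives no useful bound on width. Determining how many knots an admissible spline needs would turn the characterization into a quantitative tool for compression.
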